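# On the Number of Measured Individuals Needed to Infer Network Topology and Confirmation Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**—The exact inference method of Mao and Akyol measures all $n$ individuals of a cyber-social network. This paper studies how far that number can be reduced. We assume noise-free data, known $n$, generic parameters, and one controlled information source that every individual follows with piece-wise linear confirmation bias. The topology is unknown, but candidate networks may have no more edges than the true one. For fixed $d\ge3$ and almost every digraph in which each individual influences $d$ others, almost any $d+1$ members of the giant component suffice, in two senses. Under a constant source, their trajectory leaves finitely many candidates up to renaming and rescaling the unmeasured individuals, and no $d$ individuals achieve this. If the source adds three one-step pulses, their trajectory determines all edges, weights, bias parameters and innate opinions up to renaming, and at least $d-1$ individuals are necessary. Without confirmation bias, exact inference requires at least $n/2$ measured individuals on every digraph.

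## I. Introduction

Mao and Akyol [1] showed that one opinion trajectory can reveal both the directed topology of a social network and the confirmation bias of its members. Their method records every individual. Remark 2 of [1] states this as a requirement of exact inference and refers to a similar requirement for consensus dynamics [4]. In a large population it is a severe one, since a study can usually follow only a small panel of people over time.

Prior work on partially measured networks includes two main groups. The first assumes that every node can be excited independently [6], [7]. The second allows few excitations and identifies the weights on a known graph [8], [10]–[12]. Neither covers the experiment of [1], in which the graph is unknown and only one trajectory is available.

We show that confirmation bias can reduce the panel to a size independent of $n$. The bias gives each individual her own decay rate, so that one trajectory can do the work of $n$ separate excitations. Under the assumptions of Section II, in particular generic parameters and exact data, our contributions are as follows.

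- For a network with $m$ edges and a constant source, at least $m/(n-1)$ individuals must be measured to obtain a finite list of candidates up to renaming and rescaling.
- We give a condition on the panel, called routability, under which the following hold among networks with at most $m$ edges:
  - a constant source yields such a finite list in $2n$ steps;
  - a source with three pulses yields the exact network, up to renaming, in $5n$ steps.
- For fixed $d\ge3$, almost every digraph of out-degree $d$ has routable panels of size $d+1$, and almost any choice within its giant component works. This matches the lower bound exactly.
- Without confirmation bias, no source signal gives exact inference from fewer than $n/2$ individuals.

Section II presents the model, related work and three inference problems. Sections III–V treat these problems, Section VI gives networks that attain the lower bound, and Section VII concludes. The longer proofs are in the appendices.

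## II. Preliminaries

### A. Notation

The individuals $\mathbb V=\{1,\dots,n\}$ form a digraph $G$ with $m$ edges and no self-loops. An edge $j\to i$ means that $j$ influences $i$, and we then call $i$ a *listener* of $j$. The *panel* $\mathbb M\subseteq\mathbb V$ is the set of $p\ge1$ measured individuals. The others are *hidden*. We also write:

- $\mathbb L_j$: the set of listeners of $j$;
- $C$: the $p\times n$ matrix that selects the panel coordinates;
- $\Theta_G$: the $(m+n)$-dimensional space of complex matrices whose $(i,j)$ entry vanishes unless $i=j$ or $j\to i$;
- $\mathcal G$: the group of invertible complex matrices $T$ with $CT=C$;
- $\mathcal D$: the diagonal subgroup of $\mathcal G$, of dimension $n-p$.

A matrix is *monomial* if it has exactly one nonzero entry in each row and column. "W.h.p." means with probability tending to one as $n\to\infty$.

### B. Social Network Model

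We use the model of [1], [2], which extends [3], with one source of opinion $u(k)\in[0,1]$:

$$x_i(k+1)=\alpha_i(k)s_i+\sum_j w_{ij}x_j(k)+g_i(k)u(k),\qquad x_i(0)=s_i,\tag{1}$$

$$g_i(k)=\beta_i-\gamma_i|x_i(k)-u(k)|,\qquad \alpha_i(k)=1-\sum_jw_{ij}-g_i(k).$$

A *network* is a tuple $\theta=(w,\beta,\gamma,s)$ with $w_{ij}\ge0$, $w_{ii}=0$, $s_i\in[0,1]$, $0\le\gamma_i\le\beta_i$ and $\sum_jw_{ij}+\beta_i\le1$. Its digraph has the edge $j\to i$ when $w_{ij}>0$. All opinions remain in $[0,1]$.

Put $z=x-s$. For $u(k)\in\{0,1\}$, equation (1) becomes

$$z(k+1)=Wz(k)+b+u(k)\big(\Delta z(k)+a\big),\qquad z(0)=0.\tag{2}$$

Here $W_{ij}=w_{ij}$ for $i\ne j$, the matrix $\Delta$ is diagonal, and

$$\begin{aligned}W_{ii}&=\gamma_is_i, & b_i&=\textstyle\sum_jw_{ij}(s_j-s_i)-s_i(\beta_i-\gamma_is_i),\\ \Delta_{ii}&=\gamma_i(1-2s_i), & a_i&=\beta_i-\gamma_i\big(s_i^2+(1-s_i)^2\big).\end{aligned}\tag{3}$$

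A network is *generic* if its $m$ edge weights and the $3n$ numbers $\beta_i,\gamma_i,s_i$ are algebraically independent over $\mathbb Q$. For each digraph this excludes a set of measure zero. It implies that every individual follows the source with nonzero bias. Only the true network is assumed generic. Candidate networks need not be.

### C. Related Prior Work

Hendrickx, Gevers and Bazanella [6] consider a known graph with transfer functions on its edges and an independent excitation at every node. They prove that the edges leaving a node are generically identifiable exactly when its out-neighbors have vertex-disjoint paths to the measured nodes. Our routability condition is an acyclic version of theirs. It replaces their $n$ excitations by one trajectory, for the first-order dynamics (2).

The closest algebraic work concerns compartment models on known graphs. With input and output at one node, Meshkat and Sullivant [10] study identifiability up to scaling and show that it requires $m\le2n-2$. Baaijens and Draisma [11] express it as a rank condition on a commutator map, and Bortner and Meshkat [12] allow several inputs or outputs. We adapt the dimension count of [10] and the commutator formulation of [11]. To our knowledge, no earlier result shows that a bounded number of outputs of one linear trajectory suffices for almost every digraph of a given out-degree.

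Vanelli and Hendrickx [8] obtain local identifiability from few nodes when the graph and a generic analytic nonlinearity are known. Tyloo [9] reconstructs consensus networks with hidden agents under structural assumptions on the couplings. Noisy inference with confirmation bias is studied in [5]. Pulse inputs are an established tool for bilinear systems [13], and recovering hidden units up to renaming is familiar from recurrent neural networks [14].

### D. Problem Formulation

The data are $u(k)$ and $Cx(k)$ along one trajectory. A network on $\mathbb V$ is *consistent* if it produces the same data. Renaming hidden individuals never changes the data.

Under $u\equiv0$ there is a second ambiguity. For real $T\in\mathcal D$ near the identity, one may replace $(W,b)$ by $(TWT^{-1},Tb)$ by adjusting $w$ and $\beta$. We therefore call two networks *equivalent* if $\widetilde W=TWT^{-1}$ for a monomial $T\in\mathcal G$. Equivalent networks have the same digraph up to renaming hidden individuals.

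**Inference Problem I:** With the **constant source** $u\equiv0$ of [1], reduce the consistent networks with at most $m$ edges to finitely many equivalence classes.

**Inference Problem II:** With a source that equals $1$ at $q$ instants, called **pulses**, and $0$ otherwise, determine $\theta$ up to renaming hidden individuals.

**Inference Problem III:** With **no confirmation bias** and an arbitrary source signal, determine $\theta$ up to renaming hidden individuals.

## III. Inference Problem I

We begin with the lower bound.

**Theorem 1.** Let $\theta$ be generic and $u\equiv0$. If $p(n-1)<m$, then infinitely many pairwise inequivalent networks with digraph $G$ are consistent with the entire infinite trajectory of the panel.

*Proof:* See Appendix B.

If every individual has $d\ge1$ listeners, then $m=dn$ and Theorem 1 forces $p\ge d+1$. The next condition allows this bound to be attained.

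**Definition 1 (Routability).** The panel is *routable* if every hidden individual has a listener and $G$ has an acyclic spanning subgraph $H$ with the following property. For every $j\in\mathbb V$, there are pairwise vertex-disjoint paths in $H-j$, one from each listener of $j$ to the panel. Paths of length zero are allowed.

The listeners are those in $G$, which may have many cycles. Only the routes must lie in $H$.

**Theorem 2.** Let $\theta$ be generic, let the panel be routable, and let $u\equiv0$. The networks with at most $m$ edges that are consistent with $Cx(0),\dots,Cx(2n)$ form finitely many equivalence classes.

*Proof:* See Appendix C.

## IV. Inference Problem II

In the count of available information, one pulse is worth about one panel member.

**Theorem 3.** Let $\theta$ be generic, let $p<n$, and let the source have $q$ pulses at arbitrary times. If $p+q\le m/n+1$, then a continuum of networks with digraph $G$ is consistent with the entire infinite trajectory of the panel.

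*Proof:* See Appendix B.

For the upper bounds we use the following experiment:

$$\text{pulses at }k=2n,3n,\dots,(q+1)n;\qquad\text{measurements at }k=0,\dots,(q+2)n.\tag{4}$$

**Theorem 4.** Let $\theta$ be generic, and let $\tilde\theta$ be consistent with it in experiment (4). Suppose that either

(a) $q=3$, the panel is routable, and $\tilde\theta$ has at most $m$ edges; or

(b) $q=n+1$, and every individual has a path to the panel in $G$.

Then $\tilde\theta=\theta$ after renaming hidden individuals.

*Proof:* See Appendix D.

**Remark 1.** The conclusion covers the innate opinions and bias parameters of individuals who are never measured. Part (b) needs no bound on the number of edges. For the complete digraph with one measured individual it uses $n+1$ pulses, while Theorem 3 requires at least $n$.

## V. Inference Problem III

Small panels cannot give exact inference once the bias is removed.

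**Theorem 5.** Let $\gamma=0$, and let the other $m+2n$ parameters be algebraically independent over $\mathbb Q$. If $p<n/2$, then a continuum of bias-free networks with digraph $G$ gives the same panel trajectory as $\theta$ for every source signal with values in $[0,1]$.

*Proof:* See Appendix B.

## VI. Networks That Attain the Lower Bound

### A. Ring Lattices

**Proposition 1.** Let $1\le d<n$, and let the listeners of $j$ be $j+1,\dots,j+d$ modulo $n$. Then the panel $\{n-d,\dots,n\}$ is routable.

*Proof:* Let $H$ consist of the edges leaving hidden vertices. These increase the label, so $H$ is acyclic. For hidden $j$, move each listener in steps of $d$ until it is in the panel. For $j=n-d+i$ with $0\le i\le d$, the listeners above $j$ are already in the panel. Move the other listeners $1,\dots,i$ in steps of $i$ until they are in the panel, which happens below $j$. In both cases the moving paths lie in distinct residue classes and avoid $j$. ∎

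### B. Random Networks

A designer who does not know the graph cannot place the panel so carefully. The next theorem, our main construction, shows that this is rarely needed.

**Theorem 6.** Fix $d\ge3$ and a panel of $d+1$ individuals. Let $G$ be uniformly random among the digraphs on $\mathbb V$ in which every individual has $d$ listeners. Let $\mathcal E$ be the event that each panel member can be reached from at least $\ln^2n$ vertices. Then

$$\Pr(\mathcal E\text{ holds and the panel is not routable})\to0.$$

*Proof:* See Appendix E.

Suppose each vertex chooses $d$ out-neighbors independently and uniformly. By a theorem of Grusho (see [16]), there is w.h.p. a strongly connected *giant component* with $(\zeta+o(1))n$ vertices, where $\zeta\in(0,1)$ solves $\zeta=1-e^{-d\zeta}$. This transfers to our model by the conditioning at the start of Appendix E. For $d\ge3$ we have $\zeta>0.94$.

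**Corollary 1.** Fix $d\ge3$. W.h.p. the digraph of Theorem 6 has the following properties for all generic parameters.

1. All but a vanishing fraction of the $(d+1)$-subsets of the giant component solve Problem I in $2n$ steps. Among networks with at most $dn$ edges, they also solve Problem II with three pulses in $5n$ steps.
2. No panel of at most $d$ individuals solves Problem I. No panel of at most $d-2$ individuals solves Problem II with three pulses.

*Proof:* Panels inside the giant component satisfy $\mathcal E$. By Theorem 6 and symmetry, the expected number of non-routable panels satisfying $\mathcal E$ is $o(n^{d+1})$. Apply Markov's inequality and Theorems 1–4. ∎

## VII. Conclusion

For generic parameters on almost every digraph of fixed out-degree $d\ge3$, the smallest panel that solves Problem I has exactly $d+1$ members. Among networks with at most $dn$ edges, the smallest panel for exact inference with three pulses has between $d-1$ and $d+1$ members. Without confirmation bias it has at least $n/2$.

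These results concern identifiability from exact data. We claim neither an efficient algorithm nor robustness to noise. It remains open whether the finite list of Theorem 2 has only one class for random networks, and what happens when only some individuals follow the source.

## Appendix A: Auxiliary Lemmas

We use throughout that a nonzero polynomial with rational coefficients does not vanish at algebraically independent arguments. To show that a polynomial is nonzero, we may evaluate it anywhere, including at inadmissible parameters.

**Lemma 1.** For generic $\theta$, the pair $(W,b)$ is controllable and $W^n$ has distinct eigenvalues. If every individual has a path to the panel, then $(C,W)$ is observable. In that case, every network consistent with $Cx(0),\dots,Cx(2n)$ under $u\equiv0$ satisfies

$$\widetilde W=TWT^{-1},\qquad\tilde b=Tb\qquad\text{for some }T\in\mathcal G.\tag{5}$$

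*Proof:* For the first two claims, take $w=0$, distinct positive $W_{ii}$, and nonzero $b_i$.

For observability, take distinct diagonal entries and keep only the edges of a spanning forest directed toward the panel. The eigenvector for $W_{jj}$ is nonzero along the whole path from $j$ to its root. Thus no eigenvector lies in $\ker C$.

Finally, $Cx(k+1)-Cx(k)=CW^kb$. The sequence $CW^kb-C\widetilde W^k\tilde b$ obeys a linear recurrence of order $2n$ and vanishes for $k<2n$, so it vanishes identically. Every $n$-dimensional realization of the impulse response of a controllable and observable $n$-dimensional system is similar to that system [15, Ch. 6]. This gives (5). ∎

**Lemma 2.** Suppose that, near a point with $K$ algebraically independent real coordinates, the data depend only on $K'<K$ rational functions with rational coefficients. Then the points with the same data contain a manifold of dimension at least $K-K'$ through that point.

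*Proof:* The Jacobian of these functions has its maximal rank at the point, and hence constant rank nearby. Apply the constant rank theorem. ∎

Algebraically independent parameters satisfy their admissibility inequalities strictly. Nearby points of this manifold are therefore networks with the same digraph.

## Appendix B: Proofs of Theorems 1, 3 and 5

By the Cayley–Hamilton theorem, the sequence $(CW^kb)_{k\ge0}$ is determined by $(p+1)n$ numbers: the entries of its first $n$ terms and the coefficients of the characteristic polynomial of $W$.

*Theorem 1.* If some $i$ has no path to the panel, vary $\gamma_i$. This preserves the data and changes the trace of $W$, and hence the equivalence class.

Otherwise $(C,W)$ is observable. Fix $s$. By (3), the $m+2n$ free entries of $(W,b)$ are algebraically independent coordinates for the other parameters. Lemma 2 gives a manifold of consistent pairs of dimension at least

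$$m+2n-(p+1)n>n-p.$$

By observability, the consistent pairs in the class of a nearby consistent pair $(W',b')$ have the form $(TW'T^{-1},Tb')$ with $T\in\mathcal G$ monomial. They form a set of dimension at most $n-p$. Finitely many classes therefore cannot cover the manifold. ∎

*Theorem 3.* Let the pulses occur at $k_1,\dots,k_q$. By controllability, $\Delta z(k_l)+a=\pi_l(W)b$ for a polynomial $\pi_l$ of degree below $n$ whose coefficients are rational in $\theta$. Then

$$z(k)=\sum_{t<k}W^tb+\sum_{l:\,k_l<k}W^{k-k_l-1}\pi_l(W)b.$$

Including $Cs$, the data depend on $p+(p+1)n+qn$ rational functions. The hypotheses make this number smaller than $m+3n$. Apply Lemma 2. ∎

*Theorem 5.* With $\gamma=0$ we have $z(k+1)=Wz(k)+b+u(k)\beta$ for every $u(k)\in[0,1]$. Divide each hidden coordinate $z_i$ by $\beta_i$, so that its input coefficient becomes $1$. The data for all signals then depend only on the $m$ rescaled weights, the $n$ rescaled entries of $b$, and $C\beta$ and $Cs$. These are $m+n+2p<m+2n$ rational functions. Apply Lemma 2. ∎

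## Appendix C: Proof of Theorem 2

Call $A\in\Theta_G$ *rigid* if every $X$ with $CX=0$ and $XA-AX\in\Theta_G$ is diagonal.

**Lemma 3.** If the panel is routable, the rigid matrices form a nonempty Zariski-open subset of $\Theta_G$ defined over $\mathbb Q$.

*Proof:* Every diagonal $X$ satisfies $XA-AX\in\Theta_G$, so we may restrict attention to $X$ with zero diagonal. Rigidity then says that a linear map, with coefficients linear in $A$, is injective. It suffices to find one rigid $A$.

Take $A\in\Theta_H\subseteq\Theta_G$ with algebraically independent free entries. Suppose $X\neq0$ has zero diagonal, $CX=0$ and $XA-AX\in\Theta_G$. Write $X_j$ for column $j$. As $H$ is acyclic, there is a $j$ with $X_j\ne0$ and $X_l=0$ for every edge $j\to l$ of $H$. Column $j$ of $XA-AX$ is then $(A_{jj}I-A)X_j$.

Delete row and column $j$ from $A$ to obtain $A'$. Delete the zero entry $X_{jj}$ from $X_j$ to obtain $\xi\ne0$. Then

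$$\xi=(A_{jj}I-A')^{-1}\eta,\qquad\text{with }\eta\text{ supported on }\mathbb L_j.$$

The inverse exists because $A$ is triangular in a suitable order and has distinct diagonal entries.

Consider the submatrix of this inverse with rows $\mathbb M\setminus\{j\}$ and columns $\mathbb L_j$. If we set to zero all edge entries outside the disjoint paths of Definition 1, the rows at the ends of these paths form a nonsingular diagonal matrix. Hence the submatrix has full column rank at $A$. Since $\xi$ vanishes on the panel, we get $\eta=0$ and so $\xi=0$, a contradiction. ∎

**Lemma 4.** Let $\theta$ be generic and the panel routable. Then

$$\mathcal S=\{T\in\mathcal G:\ TWT^{-1}\text{ has at most }m\text{ nonzero off-diagonal entries}\}$$

is a finite union of cosets $\mathcal DT$.

*Proof:* Fix one of the finitely many digraphs $G'$ with $m$ edges, and put

$$\mathcal I=\{(A,T):\ A\in\Theta_G\text{ rigid},\ T\in\mathcal G,\ TAT^{-1}\in\Theta_{G'}\}.$$

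Consider a fiber of the map $(A,T)\mapsto TAT^{-1}$. On this fiber $T$ determines $A$. A tangent direction $TX$ at $(A,T)$ must satisfy $CX=0$ and $AX-XA\in\Theta_G$. By rigidity, the fiber has dimension at most $n-p$. Hence

$$\dim\mathcal I\le(m+n)+(n-p).$$

The variety $\mathcal I$ is defined over $\mathbb Q$, and the $m+n$ free entries of $W$ are algebraically independent. So $W$ is rigid by Lemma 3, and the fiber of $(A,T)\mapsto A$ over $W$ has dimension at most $n-p$.

This fiber is a union of cosets $\mathcal DT$. Each coset is closed in $\mathcal G$ and irreducible of dimension $n-p$. The cosets are therefore irreducible components of the fiber, and there are finitely many. ∎

Routability gives every individual a path to the panel. By Lemma 1, a consistent network with at most $m$ edges satisfies (5) with $T\in\mathcal S$. Matrices in the same coset give equivalent networks, which proves Theorem 2. ∎

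## Appendix D: Proof of Theorem 4

*Step 1: The similarity survives the pulses.* Lemma 1 gives $T$ as in (5). Put $e(k)=\tilde z(k)-Tz(k)$. Then $e(k)=0$ for $k\le2n$, and $Ce(k)=0$ throughout the experiment. At times without a pulse, $e(k+1)=\widetilde We(k)$.

After a pulse at time $k$, it follows that $C\widetilde W^te(k+1)=0$ for $0\le t<n$. Observability gives $e(k+1)=0$. Hence $e\equiv0$.

Let $z_l=z((l+1)n)$ be the state at pulse $l$. By (2),

$$T(\Delta z_l+a)=\widetilde\Delta Tz_l+\tilde a,\qquad1\le l\le q.\tag{6}$$

Put $y=z_2-z_1$ and $R=W^{n-1}(W+\Delta)$. The map from $z_l$ to $z_{l+1}$ is affine, independent of $l$, and has linear part $R$. Taking differences in (6) gives

$$T\Delta R^ly=\widetilde\Delta TR^ly,\qquad0\le l\le q-2.\tag{7}$$

*Step 2: The $m+3n$ free entries of $W,\Delta,y$ are algebraically independent.* It suffices to express $\theta$ as a rational function of them. The weights are entries of $W$, and

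$$\gamma_i=2W_{ii}+\Delta_{ii},\qquad s_i=W_{ii}/\gamma_i.\tag{8}$$

Moreover,

$$y=W^{n-1}(\Delta z_1+a)+\sum_{k=2n}^{3n-1}W^kb$$

is affine in $\beta$. At $w=0$ its linear part is diagonal, with entries $(\gamma_is_i)^{n-1}(1+O(\gamma_i))$ as $\gamma_i\to0$. The linear part is therefore generically invertible, which recovers $\beta$.

*Step 3: $T$ is monomial.* In case (b), the vectors $y,Ry,\dots,R^{n-1}y$ form a basis. This follows from Step 2 by evaluating their determinant at $\Delta=0$ and diagonal $W$. So (7) gives $T\Delta=\widetilde\Delta T$. The diagonal entries of $\Delta$ are distinct, so each row of $T$ has one nonzero entry.

In case (a), $T\in\mathcal S$. Let $t$ be a row of $T$, scaled so that its first nonzero entry is $1$. By Lemma 4, only finitely many such scaled rows arise from $\mathcal S$. Every field automorphism of $\mathbb C$ that fixes $W$ preserves $\mathcal S$, so $t$ is algebraic over $\mathbb Q(W)$.

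Eliminating the entry of $\widetilde\Delta$ from (7) for $l=0,1$ gives

$$(t\Delta y)(tRy)=(t\Delta Ry)(ty).$$

By Step 2, this holds as a polynomial identity in $(\Delta,y)$. Take the part of degree one in $\Delta$, and in it the coefficient of $\Delta_{ii}$, for an index with $t_i\ne0$. We obtain

$$y_i\,(tW^ny)=(W^ny)_i\,(ty)\qquad\text{identically in }y.$$

Suppose $t$ has a second nonzero entry. Then $y_i$ does not divide $ty$, so $(W^ny)_i=\mu y_i$ for a constant $\mu$, and consequently $tW^n=\mu t$. Now $t$ and the $i$th unit row are independent left eigenvectors of $W^n$ with the same eigenvalue. This contradicts Lemma 1.

*Step 4: The scaling is trivial.* Rename the hidden individuals of $\tilde\theta$ so that $T=\operatorname{diag}(\tau)$. Then $\widetilde W_{ii}=W_{ii}$ and $\tilde w_{ij}=\tau_iw_{ij}/\tau_j$. As every $y_i\ne0$, equation (7) gives $\widetilde\Delta=\Delta$. Equation (8) then gives $\tilde\gamma=\gamma$ and $\tilde s=s$, and (6) gives $\tilde a=Ta$.

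By (3), every network satisfies

$$b_i+s_ia_i=\sum_jw_{ij}(s_j-s_i)+\kappa_i,\qquad\kappa_i=\gamma_is_i(1-s_i)(2s_i-1).$$

Divide this identity for $\tilde\theta$ by $\tau_i$ and subtract the identity for $\theta$. With $\xi_j=1/\tau_j-1$, the result is

$$\sum_jw_{ij}(s_j-s_i)\xi_j+\kappa_i\xi_i=0,\qquad i\in\mathbb V.$$

The determinant of this system is a polynomial in $\theta$ that equals $\prod_i\kappa_i$ at $w=0$. It is therefore nonzero, so $\xi=0$ and $T=I$. Hence $\tilde w=w$, and $\tilde a=a$ gives $\tilde\beta=\beta$. ∎

## Appendix E: Proof of Theorem 6

Give each vertex $d$ ordered outgoing edges with independent uniform heads. The probability of having no loops or repeated edges tends to $e^{-d(d+1)/2}>0$. Conditioned on this event, the digraph has the law in Theorem 6. It therefore suffices to prove the w.h.p. statements below in this independent model.

Let $p=d+1$, let $\varepsilon>0$ be small in terms of $d$, and set

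$$N=\lceil n^{1-\varepsilon}\rceil,\qquad\sigma=N/n,\qquad r=\lceil(p+1)\varepsilon\log_2n\rceil+3.$$

We grow a tree toward each panel member and find many short chains that visit all the trees. The listeners of each vertex are then sent through distinct chains into distinct trees.

### Step 1: Trees

Initially only the panel members are *discovered*. We grow disjoint trees $\mathcal T_1,\dots,\mathcal T_p$, rooted at them, one after another.

To *process* a vertex $v$, test the edges of each undiscovered vertex $x$ in order, stopping if one has head $v$. If one does, $x$ is discovered and becomes a child of $v$, and this edge is its *tree edge*. Process each tree in breadth-first order, and stop after $N$ vertices or when none is left.

Let $\Pi_t$ be the processed part of $\mathcal T_t$, let $\Pi=\bigcup_t\Pi_t$, and let $\mathbb D$ be the discovered set. All non-tree edges are called *spare*. Every vertex has at least $d-1\ge2$ spare edges.

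The number of children of a processed vertex is conditionally binomial, with mean $d+o(1)$ as long as $o(n)$ vertices are discovered. Chernoff's bound gives w.h.p.:

- $|\mathbb D|\le(d+2)pN$;
- whenever $k\ge\ln^2n$ vertices of a tree have been processed, that tree has at least $2k$ vertices.

A tree can then stop early only with fewer than $\ln^2n$ vertices. On $\mathcal E$, some edge must enter such a tree from outside. It must be one of the $O(N)$ spare edges of earlier trees or other panel members, none of which was tested against this tree. This has probability $O(\sigma\ln^2n)=o(1)$.

We may thus condition on an exploration that satisfies both bounds and has $|\Pi_t|=N$ for all $t$. Beyond depth $\ln^2n$, each fully processed level at least doubles the size of a tree. So all trees have depth $O(\ln^2n)$. Also, $\mathcal T_1$ has a set $Y_1$ of $N$ unprocessed vertices.

Given the exploration, the spare edges are independent, and each head is uniform on $\mathbb V$ minus a set of processed vertices. For a tail in $\mathcal T_t$, this set lies in $\Pi_1\cup\dots\cup\Pi_t$. For a tail outside $\mathbb D$, it equals $\Pi$.

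### Step 2: Chains

A *chain* is a path $c_1\to\dots\to c_p$ that follows the first spare edge of each vertex, with $c_1\in Y_1$ and $c_t\in\Pi_t\setminus\mathbb M$ for $t\ge2$. Its *support* consists of all vertices except $c_1$ on the tree paths from $c_1,\dots,c_p$ to the panel. The support lies in $\Pi$ and has size $O(\ln^2n)$. A chain is *clean* if its own $p-1$ edges are the only spare edges with heads in its support.

Let $Y_{t+1}$ be the set of heads in $\Pi_{t+1}\setminus\mathbb M$ of the first spare edges of $Y_t$. Reveal these edges one at a time. Until $N/2-1$ heads have been found, each edge finds a new one with probability at least $\sigma/2$. So w.h.p. $|Y_{t+1}|\ge\sigma|Y_t|/4$ for all $t$, and there are at least $N(\sigma/4)^{p-1}$ chains.

A given $c_1$ starts a chain with probability at most $(2\sigma)^{p-1}$. Given that chain, only the $O(N)$ spare edges with tails in $\mathbb D$ can spoil it, and they do so with probability $O(\sigma\ln^2n)$. By Markov's inequality, w.h.p. only $o(N\sigma^{p-1})$ chains are not clean.

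Let $Z$ be the set of first vertices of clean chains, and let $\Gamma$ be the union of their supports. Then w.h.p.

$$|Z|\ge4^{-p}n^{1-p\varepsilon}.\tag{9}$$

We have $\mathbb M\subseteq\Gamma$ and $Z\cap\Gamma=\emptyset$. We also have the following properties.

**(P1)** Every spare edge with head in $\Gamma$ belongs to a clean chain.

**(P2)** Clean chains are pairwise disjoint. The tree parent of a vertex of $\Gamma\cup Z$ lies in $\Gamma$ and on no clean chain.

Property (P1) is immediate. For (P2), suppose a vertex $c_t$ of a clean chain $c$ lies in the support of a clean chain $c'$. Then $t\ge2$, and $c_{t-1}\to c_t$ must be an edge of $c'$. Repeating this argument gives $c_1=c_1'$, and so $c=c'$. Supports are closed under taking parents, and $c_t$ is the first vertex of the tree path of $c$ in $\mathcal T_t$. This proves (P2).

### Step 3: Every vertex is close to $Z$

Condition only on Step 1, and fix a vertex $x$. Explore from $x$ for $r-1$ levels along the first two spare edges of each vertex. Do not continue along an edge whose head has already been visited.

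Fewer than $2^r$ edges are revealed. For small $\varepsilon$, the probability of two repeated heads is $O(16^r/n^2)=o(1/n)$. With at most one repetition, the last level has at least $2^{r-2}$ vertices.

Each revealed head lies in $\mathbb D$ with conditional probability $O(\sigma)$. By Chernoff's bound, with probability $1-o(1/n)$ at least $2^{r-3}\ge n^{(p+1)\varepsilon}$ vertices of the last level lie outside $\mathbb D$.

Now reveal all edges with tails in $\mathbb D$, which determines $Z$. The edges of those last-level vertices are still independent and uniform on $\mathbb V\setminus\Pi\supseteq Z$. If (9) holds, they all miss $Z$ with probability at most $\exp(-4^{-p}n^\varepsilon)$.

A union bound shows that w.h.p. every vertex reaches $Z$ by at most $r$ spare edges. By (P1), such a walk cannot enter $\Gamma$ from outside before it visits $Z$. Hence:

**(P3)** Every $x\notin\Gamma$ has a path of length at most $r$ to $Z$ that avoids $\Gamma$.

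### Step 4: Short cycles are far apart

Ignore directions in this step. A minimal connected graph with two cycles consists of a spanning path and two further edges. The expected number of these with at most $K$ vertices is at most

$$\sum_{k\le K}n^kk^4(2d/n)^{k+1},$$

which is $o(1)$ for $K=\ln n/(2\ln(2d))$. For small $\varepsilon$ and large $n$, we have $2p(r+p)\le K$. So w.h.p.:

**(P4)** No connected subgraph with at most $2p(r+p)$ vertices contains two distinct undirected cycles.

### Step 5: Construction of $H$

The rest of the proof is deterministic. Assume (9), (P1)–(P4), and that $G$ has no loops or repeated edges.

For each $x\notin\Gamma\cup Z$, choose the first edge of a shortest path to $Z$ that avoids $\Gamma$. Let $F$ consist of these edges and the edges of all clean chains. Then $F$ is a forest with out-degrees at most one.

Let $P(x)$ be the maximal path in $F$ from $x$. It has at most $r+p$ vertices. If $x\notin\Gamma$, it ends with a complete clean chain. If $x\in\Gamma$, it is a final segment of a clean chain or an isolated vertex of $F$. Two such paths meet exactly when they have the same endpoint.

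Put $S_j=\mathbb L_j$ for hidden $j$, and $S_j=\mathbb L_j\cup\{j\}$ for $j\in\mathbb M$. Then $|S_j|\le p$. By (P1), if $j\in\mathbb M$ then $S_j\cap\Gamma=\{j\}$. If $j$ is hidden, $S_j\cap\Gamma$ contains at most the tree parent of $j$ and its successor on a clean chain. Together with (P2), this gives:

**(P5)** The members of $S_j\cap\Gamma$ lie in distinct trees, and at most one of them is on a clean chain.

Let $K_j$ be the union of the edges leaving $j$ and the paths $P(x)$ for $x\in\mathbb L_j$. If these paths have $h$ distinct endpoints, they form a forest with $h$ components. The connected graph $K_j$ then has at least $d-h$ independent cycles. This also holds when $j$ lies on one of the paths, since at most one edge leaving $j$ is in $F$.

By (P4), at most one pair of listeners $x,x'$ has a common endpoint. If there is such a pair, call $j$ *congested*. In that case $K_j$ contains a cycle.

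For congested $j$, (P5) shows that $x$ and $x'$ are not both in $\Gamma$. We can therefore name them so that $x\notin\Gamma$ and $x\notin P(x')$. Choose a spare edge $x\to x^*$ outside $F$, and call it the *detour* of $j$. By (P1), $x^*\notin\Gamma$. The path $P(x^*)$ is disjoint from $K_j$, since otherwise the detour would close a second cycle, contrary to (P4).

For this $j$, replace $P(x)$ by the detour followed by $P(x^*)$. Now the listeners of every vertex have pairwise disjoint paths, and each path that starts outside $\Gamma$ ends with a complete clean chain.

Let $H$ consist of $F$, all detours, and the tree edges of the vertices in $\Gamma\cup Z$.

### Step 6: Verification

*$H$ is acyclic.* An edge of $H$ with tail in $\Gamma$ stays in $\Gamma$. It moves either to a later tree or toward the root of the same tree. A directed cycle must therefore avoid $\Gamma$ and consist of edges of $F$ and at least one detour.

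It follows that, for the detour $x\to x^*$ of some $j$, the path $P(x^*)$ contains the tail of the detour of some $j'$. Since $P(x^*)$ avoids $K_j$, we have $j'\ne j$.

Every cycle of $K_j$ has an edge outside $F$, and all such edges of $K_j$ leave $j$. The same holds for $j'$, so the cycles of $K_j$ and $K_{j'}$ are distinct. But $K_j$, the edge $x\to x^*$, $P(x^*)$ and $K_{j'}$ form a connected subgraph with at most $2+(2d+1)(r+p)\le2p(r+p)$ vertices. This contradicts (P4).

*The required paths exist.* Fix $j$. By (P5), we can assign distinct trees to the members of $S_j$ so that each member in $\Gamma$ receives its own tree. A member in $\Gamma$ follows tree edges to the panel. A member outside $\Gamma$ that is assigned $\mathcal T_t$ follows its path from Step 5 to the chain vertex $c_t$, and then follows tree edges to the panel.

The initial parts of these paths are disjoint by Step 5. The remaining parts lie in distinct trees and, by (P2), consist of vertices of $\Gamma$ on no clean chain. The only such vertices in the initial parts are members of $S_j\cap\Gamma$, each of which lies in its own assigned tree. Hence the full paths are disjoint.

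If $j\in\mathbb M$, the paths of the listeners avoid $j$ because $j\in S_j$. If $j$ is hidden, a path through $j$ would next visit a listener of $j$. That listener is the start of the same path or of another one, which is impossible. Thus the panel is routable. ∎
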